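# Approximating Probabilistic Explanations via a Doubling Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic explanation shortens an abductive explanation at the price of occasional errors. Bounia and Koriche [2023] showed that greedy descent minimizes this error, under a size limit, to within a factor $\frac{e^p-1}{p}$, where $p=\frac{c}{1-c}$ and $c$ is the curvature of the function that counts mistakes. Their proof rests on Il'ev's theorem on supermodular minimization. We give a short proof from the definitions, based on the observation that deleting a feature from an optimal explanation at least doubles its number of mistakes. The proof yields the better factor $\frac{1}{1-c}-c$, and shows that greedy descent is optimal when $c<\frac12$. The factor $\frac{1}{1-c}$ for greedy ascent also follows in a few lines. The size bounds published for that algorithm are false as stated, but they hold once it is stopped at the size limit.

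## 1 INTRODUCTION

One way to justify the prediction of a classifier is to exhibit an *abductive explanation*: a minimal set $I$ of features whose values force the prediction. When $I$ is too long to read, one may keep at most $k$ of its features and ask that they determine the prediction with the highest possible probability. Such subsets are *probabilistic explanations* in the sense of Wäldchen et al. [2021].

Finding the best subset is NP-hard even for decision trees, so Bounia and Koriche [2023] turned to approximation. Their guarantees depend on the curvature $c$ of the function that counts mistakes. Their main result (Proposition 4 there) is that *greedy descent* achieves the factor $\frac{e^p-1}{p}$, with $p=\frac{c}{1-c}$. A companion result (Proposition 5 there) gives the factor $\frac{1}{1-c}$ for *greedy ascent*, which is allowed to exceed the size limit. The analyses of the two greedy processes are imported from Il'ev [2001] and from Liberty and Sviridenko [2017].

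This paper proves both factors without any imported result. The error of an explanation is its number of mistakes divided by the number of instances it covers, and deleting a feature doubles the denominator. At an optimal explanation, a deletion must therefore at least double the numerator. So when greedy descent first discards an optimal feature, it has already incurred a fraction $1-c$ of the optimal number of mistakes. Curvature only affects the remaining steps, and one telescoping sum gives the factor

$$\frac{1}{1-c}-c\;\le\;\frac{e^p-1}{p}.$$

The proofs apply to the original algorithms, for every Boolean classifier and every way of breaking ties. Two side assertions of the original propositions are false: that $p<1$ always holds, and the size bounds for greedy ascent. We give a counterexample to both. The first is not needed, and the second is repaired by stopping after $k$ steps.

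Section 2 states the problem and, independently of the rest, gives a direct proof of its hardness. Section 3 collects three elementary inequalities, from which Section 4 derives the guarantees. Section 5 compares the argument with earlier work.

## 2 PROBABILISTIC EXPLANATIONS

We first fix the notation, and then explain why exact minimization is hard.

### 2.1 NOTATION AND PROBLEM FORMULATION

Fix a classifier $h:\{0,1\}^d\to\{0,1\}$ and an instance $\boldsymbol x\in\{0,1\}^d$, and write $[d]=\{1,\dots,d\}$. A *mistake* is an instance $\boldsymbol y$ with $h(\boldsymbol y)\ne h(\boldsymbol x)$. Let $D(\boldsymbol y)=\{i\in[d]:y_i\ne x_i\}$. The *number of mistakes* and the *error* of a set $S\subseteq[d]$ are

$$\mu(S)=\bigl|\{\text{mistakes }\boldsymbol y: D(\boldsymbol y)\cap S=\varnothing\}\bigr|,\qquad \epsilon(S)=\frac{\mu(S)}{2^{d-|S|}}.\tag{1}$$

Thus $\epsilon(S)$ is the probability that a uniformly random instance agreeing with $\boldsymbol x$ on $S$ is a mistake. A set $I$ is an *abductive explanation* if $\mu(I)=0$ and $\mu(S)>0$ for all $S\subsetneq I$.

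**Problem 1.** Given $h$, $\boldsymbol x$, an abductive explanation $I$ and an integer $0\le k\le |I|$, minimize $\epsilon(S)$ over the sets $S\subseteq I$ with $|S|\le k$.

Throughout, $S^*$ is any optimal solution and $n=|I|$. We exclude the trivial case $n=0$.

### 2.2 MINIMIZING EXPLANATION ERRORS

The following statement is Proposition 2 of Bounia and Koriche [2023], who argue by two reductions from a theorem of Arenas et al. [2022]. We only use the NP-hardness of deciding whether a graph has a vertex cover of size at most $k$ [Karp, 1972].

**Proposition 1.** For an instance of Problem 1 in which $h$ is given by a decision tree and $k<|I|$, and for a threshold $\varepsilon\in(0,\frac12)$ given as input, it is NP-hard to decide whether some feasible $S$ has $\epsilon(S)\le\varepsilon$.

*Proof.* Take a graph $([n],E)$ with $E\neq\varnothing$, and $k<n$. Let $N$ be the least power of two exceeding $5|E|$. The features are $y_1,\dots,y_n$ and $\log_2N$ address bits. The tree reads the address and evaluates the formula stored there. Each edge $uv$ has five addresses storing $y_u\vee y_v$, one address stores $y_1\wedge\dots\wedge y_n$, and the others store the constant $1$. This tree has $O(|E|+n)$ nodes.

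Let $\boldsymbol x$ be the all-ones vector, $I=[n]$ and $\varepsilon=1/N$. If $S\subseteq I$ leaves $q$ edges uncovered, then

$$\epsilon(S)=\frac1N\left(\frac{5q}{4}+1-2^{|S|-n}\right).$$

This vanishes exactly when $S=I$, so $I$ is abductive. It is at most $\varepsilon$ exactly when $q=0$, that is, when $S$ is a vertex cover. □

## 3 SUPERMODULAR MINIMIZATION

This section derives all the properties of $\mu$ that we need.

### 3.1 MARGINAL LOSSES AND CURVATURE

For $i\in S\subseteq I$, the *marginal loss* of $i$ at $S$ is

$$\mathrm L(i\mid S)=\mu(S\setminus\{i\})-\mu(S)=\bigl|\{\text{mistakes }\boldsymbol y:D(\boldsymbol y)\cap S=\{i\}\}\bigr|.\tag{2}$$

The count on the right can only decrease when $S$ grows. This is the *supermodularity* of $\mu$. Since $I$ is abductive, $\mathrm L(i\mid I)>0$ for all $i\in I$. Hence the *curvature*

$$c=1-\min_{i\in I}\frac{\mathrm L(i\mid I)}{\mathrm L(i\mid\{i\})}$$

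is well defined and lies in $[0,1)$.

### 3.2 COUNTING EXPLANATION MISTAKES

The first two inequalities below are standard. The third is the doubling observation.

**Proposition 2.** For $S,T\subseteq I$,

$$\mathrm L(i\mid S)\ge(1-c)\,\mathrm L(i\mid T)\qquad\text{if } i\in S\cap T,\tag{3}$$

$$\mu(S)\ge\mu(T)+\sum_{i\in T\setminus S}\mathrm L(i\mid T)\qquad\text{if } S\subseteq T,\tag{4}$$

$$\mathrm L(i\mid S^*)\ge\mu(S^*)\qquad\text{if } i\in S^*.\tag{5}$$

*Proof.* For (3), we have $\mathrm L(i\mid S)\ge \mathrm L(i\mid I)\ge(1-c)\mathrm L(i\mid\{i\})\ge(1-c)\mathrm L(i\mid T)$.

The right side of (4) counts the mistakes $\boldsymbol y$ for which $D(\boldsymbol y)\cap T$ is empty or is a single feature outside $S$. All of them are counted by $\mu(S)$.

For (5), the set $S^*\setminus\{i\}$ is feasible, so its error is at least $\epsilon(S^*)$. By (1), this means $\mu(S^*\setminus\{i\})\ge2\mu(S^*)$. □

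## 4 APPROXIMATION ALGORITHMS

Both algorithms move along a chain $\varnothing=S_0\subset S_1\subset\dots\subset S_n=I$ with $|S_t|=t$. Put

$$j=|S^*|,\qquad \delta_t=\mu(S_{t-1})-\mu(S_t).$$

Both return a set whose error is at most $\epsilon(S_j)$. Since $|S_j|=|S^*|$, an inequality $\mu(S_j)\le\rho\,\mu(S^*)$ suffices to prove an approximation factor $\rho$.

As $|S_t\setminus S^*|\ge t-j$, we can choose, successively for $t=j+1,\dots,n$, *distinct* features

$$o_t\in S_t\setminus S^*.$$

Both proofs compare $\delta_t$ with a marginal loss of $o_t$.

### 4.1 GREEDY DESCENT

> **Algorithm 1: Greedy Descent (GD)**
>
> 1. Start from $S_n=I$.
> 2. For $t=n,\dots,1$, obtain $S_{t-1}$ by deleting from $S_t$ a feature $i$ that minimizes $\mu(S_t\setminus\{i\})$.
> 3. Return a set $S_{\rm GD}$ of least error among $S_0,\dots,S_k$.

Here is the main result. The quotient $\frac{e^p-1}{p}$ is read as $1$ when $p=0$.

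**Proposition 3.** With $p=\frac{c}{1-c}$, the output of GD has size at most $k$ and satisfies

$$\epsilon(S_{\rm GD})\le\left(\frac1{1-c}-c\right)\epsilon(S^*)\le\frac{e^p-1}{p}\,\epsilon(S^*).$$

*Proof.* Let $m$ be the least index with $S^*\subseteq S_m$. If $m=j$, then $S_j=S^*$, and the first inequality holds because $\frac1{1-c}-c\ge1$.

Otherwise $m>j$, and the feature $r$ deleted from $S_m$ belongs to $S^*$. By (3) and (5),

$$\mu(S_{m-1})\ge \mathrm L(r\mid S_m)\ge(1-c)\,\mathrm L(r\mid S^*)\ge(1-c)\,\mu(S^*).\tag{6}$$

The greedy rule gives $\mathrm L(o_t\mid S_t)\ge\delta_t$. Thus $\mathrm L(o_m\mid S_m)\ge\delta_m$ and, by (3), $\mathrm L(o_t\mid S_m)\ge(1-c)\delta_t$ for $j<t<m$. Applying (4) to $S^*\subseteq S_m$, telescoping, and using (6), we get

$$\begin{aligned}\mu(S^*)&\ge\mu(S_m)+\delta_m+(1-c)\sum_{j<t<m}\delta_t\\&=(1-c)\,\mu(S_j)+c\,\mu(S_{m-1})\\&\ge(1-c)\bigl(\mu(S_j)+c\,\mu(S^*)\bigr).\end{aligned}\tag{7}$$

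Hence $\mu(S_j)\le\bigl(\frac1{1-c}-c\bigr)\mu(S^*)$, which proves the first inequality. The second follows from

$$\frac1{1-c}-c=1+\frac{p^2}{1+p}\le1+\frac p2+\frac{p^2}6\le\frac{e^p-1}{p},$$

where the middle step uses $(1+p)(3+p)-6p=(p-1)^2+2>0$, and the last uses the exponential series. □

The original statement also asserts that $p<1$, or equivalently $c<\frac12$. This can fail (Example 1 below), and the proof above does not use it. When it holds, the same inequalities give exact optimality.

**Proposition 4.** If $c<\frac12$, then $\epsilon(S_{\rm GD})=\epsilon(S^*)$.

*Proof.* Keep the notation of the previous proof. If $m=j$, then $S_j=S^*$. If $m=j+1$, the first line of (7) reads $\mu(S^*)\ge\mu(S_j)$. In both cases GD is optimal.

Suppose that $m\ge j+2$. By the greedy rule and (6), every feature of $S_m$ has marginal loss at least $(1-c)\mu(S^*)$ at $S_m$. Then (4) gives $\mu(S^*)\ge2(1-c)\mu(S^*)$. This is impossible, since $c<\frac12$, and $\mu(S^*)>0$ because $S^*\subsetneq I$. □

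### 4.2 GREEDY ASCENT

> **Algorithm 2: Greedy Ascent (GA)**
>
> 1. Start from $S_0=\varnothing$.
> 2. For $t=1,2,\dots$, obtain $S_t$ by adding to $S_{t-1}$ a feature $i\in I\setminus S_{t-1}$ that minimizes $\mu(S_{t-1}\cup\{i\})$. Stop at some index $\ell$ with $k\le\ell\le n$.
> 3. Return a set $S_{\rm GA}$ of least error among $S_0,\dots,S_\ell$.

Bounia and Koriche [2023] stop when

$$t=k\left\lceil\ln\frac{\mu(\varnothing)}{\gamma\,\mu(S_t)}\right\rceil,\qquad\gamma=\max\{1/e,\,c\}.\tag{8}$$

If this test never succeeds, the run has to end when $I$ is exhausted. Since $\gamma<1$ and $\mu(S_t)\le\mu(\varnothing)$, the right side of the test is at least $k$. Their algorithm is therefore a case of Algorithm 2.

**Proposition 5.** For every stopping index $\ell\ge k$, the output of GA has size at most $\ell$ and satisfies

$$\epsilon(S_{\rm GA})\le\frac1{1-c}\,\epsilon(S^*).$$

*Proof.* For the analysis, continue the greedy chain up to $S_n=I$. Fix $t>j$. Let $u$ be the feature added at step $t$, and let $s\le t$ be the step at which $o_t$ was added. Supermodularity, the greedy rule at step $s$, and (3) give in turn

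$$\delta_t=\mathrm L(u\mid S_t)\le \mathrm L(u\mid S_{s-1}\cup\{u\})\le \mathrm L(o_t\mid S_s)\le\frac{\mathrm L(o_t\mid I)}{1-c}.$$

Sum over $t=j+1,\dots,n$. The left sides add up to $\mu(S_j)$, because $\mu(I)=0$. By (4), the right sides add up to at most $\mu(S^*)/(1-c)$. □

For the stopping rule (8), the original proposition further claims that

$$|S_{\rm GA}|\le k\left(1+\left\lceil\ln\frac{\mu(\varnothing)}{\mu(S^*)}\right\rceil\right)\le k\left\lceil\ln\frac{2e}{c}\right\rceil.\tag{9}$$

Both inequalities can fail.

**Example 1.** Let $h(\boldsymbol y)=y_1\wedge\dots\wedge y_8$ on $\{0,1\}^8$, let $\boldsymbol x$ be the all-ones vector, and take $I=[8]$ and $k=2$. Then $\mu(S)=2^{8-|S|}-1$, so $I$ is abductive, $c=\frac{127}{128}$ and $p=127$.

For $1\le t\le7$ we have $\mu(\varnothing)/\mu(S_t)\ge2^t$. The right side of the test (8) is thus at least $2t\ln2>t$, and the test fails. The error $1-2^{t-8}$ of $S_t$ strictly decreases with $t$, so $|S_{\rm GA}|\ge7$. Yet the middle term of (9) is $2(1+\lceil\ln\frac{255}{63}\rceil)=6$, and the last term is $4$.

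The repair is to take $\ell=k$. By Proposition 5, the factor $\frac1{1-c}$ is preserved and $|S_{\rm GA}|\le k$. The output is then feasible for Problem 1, and its size is at most each of the two bounds in (9), since both are at least $k$.

## 5 DISCUSSION

**Related Work.** Problem 1, the two algorithms with their final selection step, the supermodularity of $\mu$ and the bound $c<1$ come from Bounia and Koriche [2023]. The factor $\frac{e^p-1}{p}$ is due to Il'ev [2001]. Exponential curvature bounds of this kind go back to Conforti and Cornuéjols [1984]. The usual proof writes one inequality per greedy step and solves the resulting system by a linear program or a recursion, while accounting for the overlap between the greedy and optimal solutions. Neagu et al. [2026] give a recent treatment for maximization. In Proposition 3, the single estimate (7) replaces that work.

The closest elementary arguments are those of Sviridenko et al. [2017] and Karaca et al. [2021], which give factors of the form $\frac1{1-c}$. Our choice of the features $o_t$ is a simple case of the standard ordering argument in [Karaca et al., 2021, Lemma 1], and Proposition 5 is a variation on the same technique. Theorem 1 of that paper, applied to $R\mapsto\mu(I\setminus R)$, gives the factor $\frac1{1-c}=1+p$ for GD. This does not imply the guarantee of Bounia and Koriche, since $1+p>\frac{e^p-1}{p}$ for $0<p\le1$. The ingredient added here, which we have not found in earlier work, is the use of (5) at the first deletion of an optimal feature.

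In Proposition 1, the selection of a clause by address bits is borrowed from Arenas et al. [2022] and Kozachinskiy [2023]. The latter also attaches a long conjunction to a tree.

**Perspectives.** Inequality (5) holds because $S^*$ minimizes the normalized error over all sizes up to $k$. It need not hold for a minimizer of a supermodular function at a prescribed size, so our argument does not reprove Il'ev's theorem in that setting. For the same reason, our factor $1+\frac{c^2}{1-c}$ does not conflict with the value-oracle lower bound of Sviridenko et al. [2017] for general supermodular minimization. Proposition 4 solves Problem 1 exactly, with $O(n^2)$ evaluations of $\mu$, when $c<\frac12$. We leave open the best achievable factor for $c\ge\frac12$.

## References

Marcelo Arenas, Pablo Barceló, Miguel Romero, and Bernardo Subercaseaux. On computing probabilistic explanations for decision trees. In *Advances in Neural Information Processing Systems 35 (NeurIPS)*, pages 28695–28707, 2022.

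Louenas Bounia and Frederic Koriche. Approximating probabilistic explanations via supermodular minimization. In *Proceedings of the 39th Conference on Uncertainty in Artificial Intelligence (UAI)*, PMLR 216, pages 216–225, 2023.

Michele Conforti and Gérard Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado-Edmonds theorem. *Discrete Applied Mathematics*, 7(3):251–274, 1984.

Victor P. Il'ev. An approximation guarantee of the greedy descent algorithm for minimizing a supermodular set function. *Discrete Applied Mathematics*, 114(1-3):131–146, 2001.

Orcun Karaca, Daniel Tihanyi, and Maryam Kamgarpour. Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid. *Operations Research Letters*, 49(6):855–861, 2021.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

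Alexander Kozachinskiy. Inapproximability of sufficient reasons for decision trees. *CoRR*, abs/2304.02781, 2023.

Edo Liberty and Maxim Sviridenko. Greedy minimization of weakly supermodular set functions. In *APPROX/RANDOM*, pages 19:1–19:11, 2017.

Rares-Mihail Neagu, Sriram Pemmaraju, and Bijaya Adhikari. Unified weakly modular function guarantees. *CoRR*, abs/2612.22912, 2026.

Maxim Sviridenko, Jan Vondrák, and Justin Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4):1197–1218, 2017.

Stephan Wäldchen, Jan MacDonald, Sascha Hauch, and Gitta Kutyniok. The computational complexity of understanding binary classifier decisions. *Journal of Artificial Intelligence Research*, 70:351–387, 2021.
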